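# Recovering Feedback Loops from a Single Wave of Data Using a Mixture of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedback loop can be viewed as a process in which variables overwrite one another in turn. Samples from such a process follow a mixture of directed acyclic graphs (DAGs). Conditional independence reveals only some ancestral relations in these mixtures, even with longitudinal data. We prove that, under a connectivity condition, a single wave of observational data generically determines every edge inside and upstream of the loops, together with its direction. The mechanisms are non-parametric, the process need not be stationary, and the distribution of the update order is unknown. Each mechanism may depend on up to $p-3$ of the $p$ variables, and this bound is sharp. With one mechanism per variable, the same data also determine the mechanisms inside and upstream of the loops. The proofs rest on a constraint that we call disjunctive independence. We establish a Markov property and a faithfulness theorem for it, and give a discovery algorithm that makes at most $3p^2$ oracle queries.

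**Keywords:** Causal discovery, Feedback, Mixture of DAGs, Cross-sectional data, Identifiability

## 1. The Problem

Physiology is regulated by feedback. In the thyroid axis, TRH stimulates TSH, TSH stimulates T4, and T4 suppresses both. An investigator who wants to alter such a system must know which variable acts directly on which. The available data, however, often consist of one measurement per person, taken at an unknown point in the activity of the loop.

Strobl (2019) proposed to treat these data as a mixture of DAGs. The causal relations in a loop fire one after another, each firing overwrites a variable, and different people are measured after different sequences of firings. His CIM algorithm uses conditional independence (CI) and at least two waves of data to infer some ancestral relations in the *father graph*, the cyclic graph that collects all of the causal relations. He also argued that a CI oracle alone can never exclude an ancestral relation. This leaves the central question open. Do the data determine the edges inside a loop?

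We take the overwriting process literally, so that an overwritten value remains as a latent cause of whatever it has already influenced. This seems to make matters worse. The mixture can have infinitely many components, and old values confound all of the variables in a loop. We show that the answer is nevertheless yes, and that one wave is enough.

The reason is that some variable was overwritten last. In that person, the variable is independent of its non-parents given its parents. We do not know which variable it was, so no single CI relation holds in the population. A *disjunction* of CI relations does hold, and we prove that such disjunctions can be read from the observed density.

**Clinical Significance** The direction and form of the causal relations in a feedback system can be determined, in principle, without experiments, follow-up or an assumption of equilibrium. Update rates may differ between people and drift over time in unknown ways.

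**Technical Significance** We introduce disjunctive independence and prove that it is generically faithful for every distribution of update orders (Theorem 2). We use it to recover the father graph itself, with no equivalence class left over (Theorem 3). We then identify the mechanisms, even against competing models that are not generic (Theorem 4).

Section 2 reviews earlier work, and Section 3 fixes terminology. Section 4 defines the model, and Section 5 derives its Markov property. Section 6 presents the algorithm. Section 7 treats mechanisms and selection bias, and Section 8 concludes. The Appendix contains the longer proofs.

## 2. Related Past Works

Spirtes (1994) studied CI in mixtures of DAGs. Saeed et al. (2020) showed that the mother graph Markov property of Strobl (2019) fails in general, and we do not use it. They gave a valid replacement and analyzed FCI when the component DAGs have compatible orders. Strobl (2023) allows cycles but again recovers partial ancestral information from longitudinal data. Varıcı et al. (2024) recover all edges of a mixture, but they use interventions.

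Rank constraints go beyond CI when there are finitely many latent classes (Anandkumar et al., 2012; Mazaheri et al., 2026). These tests require one separation that is valid in every component. Such a separation is unavailable inside our loops.

Other work assumes an equilibrium. FCI remains valid for non-linear cyclic structural models under σ-separation, but it does not reveal the edges within a cycle (Mooij and Claassen, 2020). Stronger results hold for linear non-Gaussian equations (Lacerda et al., 2008) and for stationary processes with linear drift (Dettling et al., 2023; Améndola et al., 2025; Recke and Hansen, 2026). Schwank and Drton (2026) identify non-parametric drifts of sparse diffusions from their steady state. All of these results use an equilibrium equation, and our model has none.

Resampling one variable at a time from a local conditional density is the pseudo-Gibbs sampler of Heckerman et al. (2000). Continuous time Bayesian networks also update asynchronously, and their graphs can be learned from trajectories (Nodelman et al., 2003). We observe no trajectories, and our update order need not be Markovian.

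In summary, we know of no earlier result that recovers a cyclic graph from one observational distribution with non-parametric mechanisms and an unknown, non-stationary update order.

## 3. Background Material

### 3.1 Graphical Terminology

We index the variables by $V=\{1,\dots,p\}$. Graphs are directed and have no self-loops, but they may contain both $i\to j$ and $j\to i$. We write $\mathrm{Pa}(i)$ for the parents of $i$. Every vertex is its own ancestor and descendant. A graph is *strongly connected* if every vertex is an ancestor of every other.

We call a graph *feedback-connected* if it has a cycle and any two vertices are the ends of a sequence $c_0,\dots,c_n$ in which consecutive members share an ancestor and $c_1,\dots,c_{n-1}$ lie on cycles. Examples include:

- every strongly connected graph with $p\ge2$;
- the graph induced on the ancestors of any cycle;
- every cyclic graph in which one variable is an ancestor of all others.

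### 3.2 Probabilistic Terminology

Each $X_i$ takes values in $[0,1]$, and $x_{-i}$ denotes $x$ without coordinate $i$. Our parameter $\theta$ is a finite list of continuous, strictly positive densities and conditional densities. The space $\Theta$ of such lists is convex, and we give it the supremum norm. A *slice* is the intersection of $\Theta$ with a finite-dimensional affine space.

A function $\Phi:\Theta\to\mathbb R$ is *regular* if it is continuous and is real analytic on every slice. A property holds for *generic* $\theta$ if its exceptions lie in the zero sets of countably many regular functions, none identically zero.

Each such zero set is closed and nowhere dense. It also has Lebesgue measure zero in every slice that it does not contain. This notion parallels the usual justifications of faithfulness (Meek, 1995; Boeken et al., 2024).

## 4. Cycles as Mixtures of Overwriting Histories

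A *rule* $a$ has a target $v(a)\in V$, a set $P_a\subseteq V\setminus\{v(a)\}$ of variables that it *reads*, and a *mechanism* $f_a(x_{v(a)}\mid x_{P_a})$. Applying the rule replaces $X_{v(a)}$ with a fresh draw from the mechanism. It therefore maps a joint density $g$ to $f_a\int g\,dx_{v(a)}$.

There are finitely many rules and at least one for each variable. Several rules may share a target while reading different variables, so both the mechanisms and the graph can change over time. The *father graph* $\mathcal F$ contains $j\to i$ if some rule with target $i$ reads $j$. We write

$$k=\max_a|P_a|,\qquad B=\{i: i\text{ is an ancestor of a vertex on a cycle of }\mathcal F\}.$$

A *schedule* is a non-empty sequence of rules $(a_1,a_2,\dots)$, listed **from the most recent backwards**. A finite schedule is also called a *word*. It acts by applying $a_n,\dots,a_1$ to an initial density. An infinite schedule acts as the limit of its truncations.

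The *mixture variable* $M$ consists of a schedule and a choice among finitely many initial densities. It is unobserved and has an arbitrary distribution. Given $M$, the rules are applied with independent noise and produce a density $f^M_\theta$. Here $\theta$ lists the mechanisms and the initial densities. We observe only the *snapshot density*

$$f_\theta=\mathbb E\,[f_\theta^M].$$

**Lemma 1.** *The limit defining $f^M_\theta$ exists, and $f_\theta$ is continuous and positive. For every $x$, the map $\theta\mapsto f_\theta(x)$ is regular. Its derivatives on slices commute with the limit and the expectation.*

We can split the expectation according to the most recent rule. This gives

$$f_\theta(x)=\sum_a f_a(x_{v(a)}\mid x_{P_a})\,g_a(x_{-v(a)}),\tag{1}$$

where each $g_a$ is continuous and is either positive or identically zero.

Our identification results use two conditions.

**Definition 1.** The distribution of $M$ is *rich* if, for every word, the schedule begins with positive probability with a word having the same sequence of targets and read sets.

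**Definition 2.** The rules are *connected* if one of the following holds:

1. $\mathcal F$ is strongly connected and $p\ge2$.
2. $\mathcal F$ is feedback-connected, and every variable has a *full* rule, meaning one that reads all of its parents.

Richness holds, for example, when the rules fire on independent Poisson clocks with positive rates and we sample after at least one firing. The rates may vary over time and between people. Richness is only a condition on the support, and our proofs use it for finitely many words. Throughout, we fix the distribution of $M$ and take only $\theta$ to be generic.

## 5. The Disjunctive Markov Property

**Definition 3.** Let $E$ be a set of unordered pairs from $V$. The *disjunctive independence* $\mathrm{DI}(E)$ holds if the distribution of $\boldsymbol X$ is a finite mixture of distributions, each of which satisfies

$$X_i\perp\!\!\!\perp X_j\mid \boldsymbol X_{V\setminus\{i,j\}}\quad\text{for some }\{i,j\}\in E.$$

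Different components may use different pairs. The components need not be the true ones, so $\mathrm{DI}(E)$ is a property of the observed distribution alone. We call $j$ a *partner* of $i$ if $\{i,j\}\in E$.

**Theorem 1.** *If, for every rule $a$, the target $v(a)$ has a partner outside $P_a$, then $\mathrm{DI}(E)$ holds.*

*Proof.* Let $j$ be such a partner. In Equation (1), $f_a$ does not depend on $x_j$, and $g_a$ does not depend on $x_{v(a)}$. Each non-zero term, once normalized, therefore makes $X_{v(a)}$ and $X_j$ independent given the rest. ∎

The converse is harder because we must exclude every finite decomposition of $f_\theta$, including those unrelated to the causal process. We first draw the DAG of a word $w=(a_1,\dots,a_n)$.

1. Start with the positions $1,\dots,n$ as vertices.
2. For each $t$ and each $j\in P_{a_t}$, draw $s\to t$ from the least position $s>t$ with target $j$, if there is one.
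3. Call the least position with a given target *current*, and call all other positions *overwritten*.
4. Delete every position that is not an ancestor of a current position.

Call the result $\mathbb G^w$. Its *districts* are the connected components that remain when we keep only the edges out of overwritten positions. They play the role of the c-components of Tian and Pearl (2002). The *scope* of a district is the set of variables whose current position belongs to the district or is a parent of one of its members. We say that $w$ *ties* two variables if they lie in a common scope.

**Theorem 2.** *Fix any rules and any distribution of $M$. The following holds for generic $\theta$. If the schedule begins with $w$ with positive probability, and $w$ ties every pair in $E$, then $\mathrm{DI}(E)$ fails.*

The proof is in Appendix 9.2. It shows that one history can refute a disjunction, however many other histories are mixed with it.

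Feedback supplies histories that tie almost everything, because a loop can store old values for as long as needed.

**Lemma 2.** *Suppose that the rules are connected. Let $w$ be a word whose set of targets $U$ contains exactly one member of $B$. Then $w$ is the beginning of a word in which one scope contains $V\setminus U$.*

We prove this in Appendix 9.3. It makes the Markov property exact within a feedback cluster.

**Corollary 1.** *Let $\mathcal F$ be strongly connected with $p\ge2$, let $M$ be rich and let $\theta$ be generic. Then $\mathrm{DI}(E)$ holds if and only if the condition of Theorem 1 holds.*

*Proof.* Suppose that all partners of $v(a)$ lie in $P_a$. Extend the word $(a)$ by Lemma 2. The extension ties all pairs that avoid $v(a)$, and its first position ties $v(a)$ to each member of $P_a$. Now apply Theorem 2. ∎

For $p\ge3$, it follows that no two variables are independent given the rest.

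## 6. Designing a Discovery Algorithm

We begin with a limit on what can be recovered. For $p\ge3$, let $\mathcal F^+$ give each $i$ every possible parent except $i+1$, with indices modulo $p$. Let $\mathcal F^-$ omit $i-1$ instead. Use one rule per variable. These graphs are distinct and strongly connected, and both have $k=p-2$.

**Proposition 1.** *Every snapshot density of $\mathcal F^+$ is a snapshot density of $\mathcal F^-$ for some distribution of $M$. Moreover, the two graphs satisfy the same statements $\mathrm{DI}(E)$ under rich schedules and generic parameters.*

*Proof.* Normalize each non-zero term of Equation (1) for $\mathcal F^+$, and call the term with target $i$ the density $q_i$. It makes $X_i$ and $X_{i+1}$ independent given the rest. Its conditional density of $X_{i+1}$ is therefore a valid mechanism for $\mathcal F^-$. Starting from $q_i$ and applying that mechanism once leaves $q_i$ unchanged. Mixing over $i$ reproduces the snapshot density.

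By Corollary 1, in either graph $\mathrm{DI}(E)$ holds exactly when $E$ contains all of the pairs $\{i,i+1\}$. ∎

We now show that $k\le p-3$ suffices. Let $\Pi=(u_0,\dots,u_m)$ be a sequence of distinct variables, and let $j\ne u_m$. The query set $E(\Pi,j)$ consists of:

- all pairs of variables outside $\Pi$;
- the consecutive pairs of $\Pi$;
- the pair $\{j,u_m\}$.

**Lemma 3.** *Suppose that the rules are connected, $M$ is rich and $\theta$ is generic. Let $\Pi$ be a directed path in $\mathcal F$ whose only member in $B$ is $u_0$, and suppose that $k\le p-|\Pi|-2$. Then $\mathrm{DI}(E(\Pi,j))$ fails if and only if $j\in\mathrm{Pa}(u_m)$.*

*Proof.* Suppose that $j\notin\mathrm{Pa}(u_m)$. Every variable outside $\Pi$ has at least $p-|\Pi|-1>k$ partners. For $l<m$, the partner $u_{l+1}$ is not a parent of $u_l$, since otherwise $u_{l+1}$ would lie on a cycle. Finally, $u_m$ has the partner $j$. Theorem 1 applies.

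Suppose that $j\in\mathrm{Pa}(u_m)$. Take a word with targets $u_m,\dots,u_0$ in which the first rule reads $j$ and the rule for each $u_l$, $l\geq1$, reads $u_{l-1}$. Such a word exists: if $m>0$, then $\mathcal F$ is not strongly connected, so full rules are available. Extend the word by Lemma 2. The extension ties every pair in $E(\Pi,j)$, so Theorem 2 applies. ∎

### 6.1 The Algorithm

> **Algorithm 1: Causal Inference from a Snapshot**
>
> **Data:** an oracle for DI. **Result:** a directed graph.
>
> **Step 1.** For all $j\ne i$, draw $j\to i$ if $\mathrm{DI}(E((i),j))$ fails. Let $\widehat B$ be the set of ancestors of cycles in the resulting graph. Keep only the edges into $\widehat B$.
>
> **Step 2.** Mark each $b\in\widehat B$ and set $\Pi_b=(b)$. Process each marked variable $u$ once, including those marked later, as follows. For every unmarked $j$ that is not a recorded parent of $u$, let $\Pi$ be $\Pi_u$ followed by $j$. If $\mathrm{DI}(E(\Pi,u))$ fails, then mark $j$, set $\Pi_j=\Pi$, and draw $i\to j$ for every $i\ne j$ such that $\mathrm{DI}(E(\Pi_j,i))$ fails.

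The algorithm needs no waves, no prior knowledge of the graph and no knowledge of $M$.

**Theorem 3.** *Suppose that the rules are connected, $M$ is rich and $\theta$ is generic. Algorithm 1 makes at most $3p^2$ queries, and:*

1. *If $k\le p-3$, then Step 1 returns $B$ and exactly the edges of $\mathcal F$ into $B$. In particular, it returns $\mathcal F$ when $B=V$.*
2. *If $k\le|B|-3$, then the algorithm returns all of $\mathcal F$.*

*Proof.* Let $k\le p-3$ and $j\notin\mathrm{Pa}(i)$. Every variable other than $i$ has at least $p-2>k$ partners in $E((i),j)$, so Theorem 1 applies. Step 1 therefore draws only true edges. By Lemma 3, it draws every edge into $B$. All cycles, and all directed paths into cycles, consist of such edges. Hence $\widehat B=B$.

Now let $k\le|B|-3$. We show by induction that each marked $u$ has the correct parents and that $\Pi_u$ is a directed path meeting $B$ only at its start. Every sequence $\Pi$ used in Step 2 leaves out at least $|B|-1$ variables, so $k\le p-|\Pi|-2$.

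If $u\to j$, then $\Pi$ is a directed path. By Lemma 3, the algorithm marks $j$ and finds its parents. Otherwise, neither of $u$ and $j$ is a parent of the other. They then serve as partners for each other, the remaining variables have partners as in Lemma 3, and Theorem 1 shows that $j$ is not marked from $u$.

A child of $u$ outside $B$ is never a parent of $u$, so no unmarked child is skipped. Every variable shares an ancestor with a vertex on a cycle and is thus a descendant of $B$. All variables are therefore marked eventually. Step 1, the marking queries and the parent queries each use at most $p^2$ calls. ∎

### 6.2 Algorithm Trace

Number TRH, TSH and T4 as $1,2,3$, with edges $1\to2$, $2\to3$, $3\to1$ and $3\to2$. Suppose that we also measure two effects of T4, so that $3\to4$ and $3\to5$. With one rule per variable, we have $k=2=p-3$ and $B=\{1,2,3\}$.

To test $2\to1$, the algorithm queries $\{1,2\}$ together with all pairs in $\{2,3,4,5\}$. The variables $1,2,3,4,5$ have the non-parent partners $2,4,4,5,4$, respectively. The disjunction holds, so no edge is drawn.

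To test $3\to1$, it replaces $\{1,2\}$ with $\{1,3\}$. Consider the word with targets $(1,2,3,4,5,3,2,1)$. The current value of $X_1$ reads the current value of $X_3$. The current values of $X_2,\dots,X_5$ all descend from the old value of $X_1$ through overwritten positions. Every queried pair is tied, so the edge is drawn.

Step 1 recovers all four edges of the two thyroid loops in this way.

## 7. Mechanisms and Selection Bias

The snapshot determines more than the graph.

**Theorem 4.** *Suppose that each variable $i$ has one rule, with mechanism $f_i$. Let $\mathcal F$ be feedback-connected, let $k\le p-3$ and let $M$ be rich. The following holds for generic $\theta$. If another system with one rule and at most $p-3$ parents per variable has the same snapshot density, then its mechanisms satisfy $f'_b=f_b$ for every $b\in B$.*

The proof is in Appendix 9.4. The competing system may have any graph within the degree bound, any distribution of $M$ and non-generic parameters. Proposition 1 shows that $p-3$ cannot be replaced by $p-2$, because a generic mechanism $f_i$ for $\mathcal F^+$ depends on $x_{i-1}$.

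When $B=V$, all mechanisms are identified. We can then compute the result of any intervention under any schedule and initial density that we specify.

We next allow selection bias. Suppose that samples are retained with probability proportional to $s(x)=\prod_l s_l(x_{S_l})$, where the finitely many sets $S_l$ and the continuous positive functions $s_l$ are unknown. Call two variables *co-selected* if they lie in a common $S_l$. We include the $s_l$ among the generic parameters.

**Proposition 2.** *Let $\mathcal F$ be strongly connected and let $M$ be rich. Suppose that, for each rule $a$, at least two variables other than $v(a)$ are neither read by $a$ nor co-selected with $v(a)$. Then, generically, Step 1 applied to the selected population decides $j\to i$ correctly whenever $i$ and $j$ are not co-selected.*

We prove this at the end of Appendix 9.2.

## 8. Conclusion

We studied feedback systems whose variables overwrite one another in an unknown order. Mixing over histories destroys individual CI relations but preserves disjunctions of them. These disjunctions determine the edges inside and upstream of the loops from one wave of data, and with one rule per variable the snapshot also determines the corresponding mechanisms.

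The model has limits. All variables in $V$ must be measured, so the latent variables are the overwritten values and $M$. A rule cannot read its own target, and the schedule cannot react to the values drawn. Our results also concern the population distribution. The polynomial certificates in the proofs use very large grids, and an efficient finite-sample test of disjunctive independence remains to be found.

## 9. Appendix

We use two standard facts.

**(F1)** The Euclidean closure of the image of a polynomial map $\mathbb C^n\to\mathbb C^m$ is an algebraic set. The Zariski closure of the image of an algebraic set under a rational map has dimension at most that of the set (Mumford, 1976, Chapters 2 and 3).

**(F2)** Let a relation $\rho(g,h)$ between real vectors be defined by a first-order formula in polynomial inequalities. Then the family of its fibers has finite VC dimension (van den Dries, 1998, Chapters 2 and 5). In particular, there is a finite 0/1 matrix $A$ for which no vectors $g^u,h^{u'}$ satisfy $\rho(g^u,h^{u'})\iff A(u,u')=0$ for all $u,u'$.

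### 9.1 Proof of Lemma 1

We expand backwards in time, in the spirit of coupling from the past (Propp and Wilson, 1996).

Fix $\theta$, and choose $\delta\in(0,1)$ below the minimum of every mechanism. Consider any complex-valued parameter with the same normalizations that lies within distance $\eta\le1$ of $\theta$. Write its mechanisms as $\delta+h_a$. Then

$$\int|h_a|\,dx_{v(a)}\le\beta:=1-\delta+\eta.$$

Fix a finite schedule, and consider the resulting marginal on a set $S$. Recent rules with targets outside $S$ do not affect it. Let $a$ be the most recent rule with a target $i\in S$, and let $g$ be the density just before it. The marginal equals

$$\delta\,g_{S\setminus i}+\int h_a\,g_{(S\setminus i)\cup P_a}\,dx_{P_a\setminus S}.$$

Iterating from $S=V$ produces a binary tree. A branch ends when no remaining rule has a target in $S$, which includes the case $S=\emptyset$. Give the two branches at each node the weights $\delta$ and $\beta$, and multiply weights along paths.

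The term at a leaf is bounded by a constant times its weight, and the constant does not depend on the schedule. Indeed, at most $p$ of its factors $h_a$ have an output that is not integrated. Bound those factors and the initial density by their suprema. Then integrate the outputs of the other factors, most recent first, obtaining at most $\beta$ each time.

Any $p$ consecutive $\delta$-branches empty $S$. The internal nodes at depth $mp$ therefore have total weight at most

$$\big((1+\eta)^p-\delta^p\big)^m.$$

For small $\eta$ this decays geometrically. The expansion is thus bounded, with geometrically small tails, uniformly in the schedule, the point $x$ and the complex parameter.

The trees of the truncations of an infinite schedule eventually agree to any fixed depth, so the truncations converge uniformly. They are continuous in $x$ and polynomial on slices. Their limits and expectations are therefore continuous in $x$, uniformly bounded and holomorphic on complex slices near $\theta$. Cauchy's formula gives continuity in $\theta$ and justifies the exchange of derivatives.

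At $\theta$ itself, every term is non-negative and the leaf reached by $\delta$-branches alone is positive. ∎

### 9.2 Proof of Theorem 2

A *grid* is a product $Y=\prod_iY_i$ of non-empty finite sets of rationals in $(0,1)$. We first isolate one history from the mixture. We then show that its contribution cannot be decomposed.

**Lemma 4.** *Suppose that the schedule begins with $w$ with positive probability. Let $\mathbb G^w$ have $N$ vertices and districts $D_l$ with scopes $R_l$. For every grid $Y$ and all real functions $\gamma_l$ on $Y_{R_l}$, the array $\prod_l\gamma_l(x_{R_l})$ on $Y$ is a limit of linear combinations of $2^N$ arrays of the form $f_\theta|_Y$.*

*Proof.* For $y\in Y_j$, choose a real trigonometric polynomial $\chi_{j,y}$ of period one that equals $1$ at $y$ and $0$ elsewhere on $Y_j$. Let $\kappa$ bound their degrees. Let $L>N\kappa$ be a common denominator of the grid coordinates. We use distinct frequencies $\nu$ from $\{L,3L,9L,\dots\}$ in two kinds of factors.

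- A *carrier* $\sqrt2\sin(2\pi\nu x_j)$ vanishes on $Y_j$.
- A *probe* $\chi_{j,y}(x_j)\cos(2\pi\nu x_j)$ is the indicator of $y$ on $Y_j$.

Consider a product of such factors in one variable, with at most $N$ probes and with each frequency used at most twice. If some frequency is used exactly once, then the product integrates to zero. To see this, expand it into exponentials. Their frequencies have the form

$$L\sum_r c_r3^r+q,\qquad |c_r|\le2,\quad |q|<L,$$

with some $c_r\ne0$. The lowest non-zero $c_r$ is not divisible by $3$, so none of these frequencies vanishes. The same reasoning shows that a product of squares of carriers with distinct frequencies integrates to one.

For $t\in D_l$ and $z\in Y_{R_l}$, let $\phi_{t,z}$ be the product of the following factors:

1. for each edge $s\to t$ with $s$ overwritten, a carrier in $x_{v(a_s)}$ with frequency $\nu(s,t,z)$;
2. if $t$ is overwritten, then for each edge $t\to t'$, a carrier in $x_{v(a_t)}$ with frequency $\nu(t,t',z)$;
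3. for each current $s$ that equals $t$ or is a parent of $t$, a probe for the value $z_{v(a_s)}$ in $x_{v(a_s)}$ with frequency $\nu'(s,t)$.

Different labels receive different frequencies. Put $\phi_t=\sum_zc_{t,z}\phi_{t,z}$, where $c_{t,z}=\gamma_l(z)$ for one chosen $t\in D_l$ and $c_{t,z}=1$ for the others.

Each $\phi_{t,z}$ has at least one factor in its target variable, since every overwritten vertex has a child. Hence $\int\phi_t\,dx_{v(a_t)}=0$. For small real $\varepsilon$, we may therefore use uniform initial densities and the mechanisms

$$f_a=1+\sum_{t:\,a_t=a}\varepsilon_t\phi_t.$$

Fix any finite schedule and any $x\in Y$. The resulting density at $x$ is a product of mechanisms, integrated over all overwritten values. Its coefficient of $\prod_t\varepsilon_t$ is a sum over choices of $z_t$ and over injective placements of the vertices $t$ at positions of the schedule carrying the rule $a_t$.

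Each term factorizes over the values in the history. Within a term, each probe frequency occurs once and each carrier frequency occurs at most twice. The term therefore vanishes unless:

- every probe is evaluated at a current value;
- every carrier is evaluated at an overwritten value;
- the two carriers belonging to each edge have the same frequency and the same argument.

The last condition makes $z_t$ constant on each district. The probes then force $z_t=x_{R_l}$ on $D_l$. A surviving term thus equals $\prod_l\gamma_l(x_{R_l})$.

The conditions on the placement do not involve $x$. At most one placement meets them, because current vertices must occupy current positions and each overwritten vertex is located by a child. If the schedule begins with $w$, then the identity placement meets them. A valid placement also stays valid when older rules are appended.

Lemma 1 now gives, on $Y$,

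$$\frac{\partial^N f_\theta}{\prod_t\partial\varepsilon_t}\bigg|_{\varepsilon=0}=c\prod_l\gamma_l,\qquad c\ge\mathbb P(\text{the schedule begins with }w)>0.$$

This mixed derivative is a limit of finite differences with $2^N$ terms. ∎

For the next lemma, consider complex arrays indexed by $(u_1,u_1',\dots,u_m,u_m')$. Let $\mathcal W_m(r)$ be the set of arrays

$$\sum_{l=1}^m\sum_{n=1}^r g_{ln}h_{ln},$$

where products are entrywise, $g_{ln}$ does not depend on $u_l'$, and $h_{ln}$ does not depend on $u_l$. Both factors may depend on all other indices. The proof adapts the idea behind counting bounds for sign rank (Alon et al., 1985).

**Lemma 5.** *For all $m$ and $r$, there are 0/1 matrices $A_1,\dots,A_m$ such that $\prod_lA_l(u_l,u_l')$ lies outside the closure of $\mathcal W_m(r)$.*

*Proof.* We induct on $m$, for all $r$ at once. For $m=0$, the empty product is $1$ and $\mathcal W_0(r)=\{0\}$.

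For the inductive step, choose $A_1,\dots,A_{m-1}$ for the value $2r$. Their product $H$ has some distance $2\delta>0$ from $\mathcal W_{m-1}(2r)$ in the maximum norm. For $r$-tuples $g,h$ of arrays with the shape of $H$, define

$$\rho(g,h)\iff \mathrm{dist}\Big(\sum_ng_nh_n,\ \mathcal W_{m-1}(r)\Big)<\delta.$$

This is a first-order condition on the real and imaginary parts. Let $A_m$ be the matrix supplied by (F2).

Suppose that $H\cdot A_m$ is at distance less than $\delta$ from $\mathcal W_m(r)$. Fixing the last two indices at $(u,u')$ gives

$$A_m(u,u')\,H=\sum_n g_n^{u}h_n^{u'}+W^{u,u'}+e^{u,u'},$$

where $W^{u,u'}\in\mathcal W_{m-1}(r)$ and $\|e^{u,u'}\|<\delta$.

If $A_m(u,u')=0$, then $\rho(g^u,h^{u'})$ holds. If $A_m(u,u')=1$, then it fails, since otherwise $H$ would be at distance less than $2\delta$ from $\mathcal W_{m-1}(2r)$. This contradicts the choice of $A_m$. ∎

*Proof of Theorem 2.* Fix $E$, $w$ and an integer $r$, and let $N$ be as in Lemma 4. For a grid $Y$, let $\mathcal U(r)$ be the closure of the set of complex arrays on $Y$ of the form

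$$\sum_{\{i,j\}\in E}\ \sum_{n=1}^r g_{ijn}(x_{-j})\,h_{ijn}(x_{-i}).$$

This is an algebraic cone by (F1).

Suppose that $\mathrm{DI}(E)$ holds with at most $r$ components. Each component of positive weight has a density, and its CI relation factorizes that density almost everywhere. Hence $f_\theta$ has the displayed form on almost every product set with the dimensions of $Y$. Continuity gives $f_\theta|_Y\in\mathcal U(r)$.

We now choose $Y$. Apply Lemma 5 with $m=|E|$ and with $2^Nr$ in place of $r$. For the $l$th pair $\{i,j\}$, assign the index $u_l$ to $i$ and $u_l'$ to $j$. Identify $Y_i$ with the set of tuples of indices assigned to $i$, taking a single point if there are none.

The array $T=\prod_lA_l$ then lies outside $\mathcal U(2^Nr)$. Every pair in $E$ lies within a scope, so $T$ has the form required by Lemma 4. If $f_\theta|_Y$ belonged to $\mathcal U(r)$ for every $\theta$, then Lemma 4 would place $T$ in $\mathcal U(2^Nr)$. Thus $f_{\theta^*}|_Y\notin\mathcal U(r)$ for some $\theta^*$.

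Choose a polynomial $\Psi$ that vanishes on $\mathcal U(r)$ but not at this array. By Lemma 1,

$$\Phi(\theta)=\big|\Psi(f_\theta|_Y)\big|^2$$

is regular. It is not identically zero, and it vanishes whenever $\mathrm{DI}(E)$ holds with at most $r$ components. There are countably many triples $(E,w,r)$, so the theorem follows. ∎

*Proof of Proposition 2.* Suppose that $j\notin\mathrm{Pa}(i)$ and that $i,j$ are not co-selected. For every rule $a$, the target has a partner in $E((i),j)$ that is neither read by $a$ nor co-selected with it. No factor of $s f_ag_a$ depends on both members of this pair. The proof of Theorem 1 therefore applies.

Suppose that $j\in\mathrm{Pa}(i)$. Use the word from Lemma 3 and, for each $r$, the grid and polynomial constructed above. The function $|\Psi((sf_\theta)|_Y)|^2$ is regular in $\theta$ and the $s_l$. It is non-zero at $\theta^*$ when every $s_l=1$. Since $\mathcal U(r)$ is a cone, the function vanishes whenever the selected density satisfies the disjunction with at most $r$ components. The edge is thus generically drawn.

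All true edges are drawn, so $\widehat B=V$ and Step 1 discards nothing. ∎

### 9.3 Proof of Lemma 2

Let $U\cap B=\{b\}$. We lengthen the word by appending rules, which lie further in the past. Doing so removes no vertex or edge of its DAG.

Call a variable *open* if it is already a target in the word. A vertex $t$ of the DAG *waits at* $j$ if it reads $j$ and no position greater than $t$ has target $j$. A district waits wherever its members do.

Suppose that we append a rule with target $j$. If some vertex was waiting at $j$, or if $j$ was not open, then the new position belongs to the DAG and waits at everything it reads. Moreover:

- if $j$ was open, then the new position and all vertices that waited at $j$ now lie in one district;
- if $j$ was not open, then $j$ enters the scope of every district that waited at $j$.

We will finish by appending one rule for each variable. Two districts waiting at the same open variable are therefore certain to merge, and we treat them as one from that moment. We use two operations.

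**Pulling.** Suppose that a district waits at $j_m$ and that $j_0\to\dots\to j_m$ is a directed path with $j_1,\dots,j_m$ open. Append rules with targets $j_m,\dots,j_1$, where the rule for $j_l$ reads $j_{l-1}$. The district now waits at $j_0$, and so does everything that waited there before.

**Gathering below an open variable $u$.** While $u$ has a descendant that is not open, choose a directed path from $u$ whose last vertex $j$ is its only non-open vertex. Append a rule for $j$ that reads its predecessor on the path. Then pull the new district to $u$. At the end, all newly opened variables belong to one district waiting at $u$, merged with any district that already waited there.

If $\mathcal F$ is not strongly connected, we append only full rules. In either case, begin by gathering below $b$. This opens at least one variable, since $b$ is an ancestor of a cycle and every cycle has a vertex outside $U$. Call the resulting district $D$. If $\mathcal F$ is strongly connected, then the scope of $D$ already contains $V\setminus U$.

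Otherwise, we continue, opening a variable only when it enters the scope of $D$. Say that a district *holds* a cycle if all vertices of the cycle are open and the district waits at one of them.

A district never loses a cycle that it holds. Appending a full rule for the vertex at which it waits makes it wait at the preceding vertex of the cycle. Furthermore, every fully open cycle is held by some district. Its last vertex to be opened lay outside $U$, and the full rule that opened it read its predecessor.

Suppose now that $D$ waits at $u$ and that we have gathered below $u$. Any cycle among the descendants of $u$ is open and is therefore held by some district. Pulling that district to $u$ merges it with $D$. Thus $D$ can be made to hold every such cycle. In particular, $D$ can be made to hold a cycle below $b$.

Finally, suppose that $D$ holds a cycle $C$, and let $u$ be any ancestor of $C$. Fix a directed path from $u$ to $C$. While this path has a non-open vertex, let $j$ be the last one. There is a directed path from $j$ to a vertex of $C$ at which $D$ waits, with all vertices after $j$ open. Pull $D$ to $j$ and append a rule for $j$. This opens $j$ and places it in the scope of $D$, which still holds $C$. Once the whole path is open, pull $D$ to $u$ and gather below $u$.

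We can therefore open every variable that shares an ancestor with a cycle held by $D$, and make $D$ hold every cycle through that variable. By feedback-connectedness, repeating this reaches every variable. The scope of $D$ then contains $V\setminus U$. ∎

### 9.4 Proof of Theorem 4

Fix $b\in B$. By Lemma 2, the one-rule word with target $b$ extends to a word with a scope containing $V\setminus\{b\}$. Let its DAG have $N$ vertices, and fix an integer $d>6p\,2^N$.

Fix the parent sets of the competing system. Also fix a grid with $Y_b=\{y,y'\}$ and $|Y_i|=d$ for $i\ne b$. If the snapshot densities agree, then Equation (1) gives

$$f_bg_b-f_b'g_b'=\sum_{i\ne b}(f_i'g_i'-f_ig_i).\tag{2}$$

For each $x\in Y_{-b}$, setting $x_b=y$ and $x_b=y'$ gives two linear equations for $g_b(x)$ and $g_b'(x)$. Up to sign, their determinant is

$$\Delta(x)=f_b(y\mid x)f'_b(y'\mid x)-f_b(y'\mid x)f'_b(y\mid x).$$

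Suppose that $\Delta$ has no zero on $Y_{-b}$. We can then eliminate $g_b$ from Equation (1). The array $f_\theta(y,\cdot)$ on $Y_{-b}$ becomes a fixed rational function of the grid values of all the $f_i,f_i'$ and of the $g_i,g_i'$ with $i\ne b$.

Each mechanism involves at most $p-2$ variables and so has at most $d^{p-2}$ grid values. Each remaining $g_i$ or $g_i'$ has $2d^{p-2}$ grid values. By (F1), the Zariski closure $Z$ of the image of this rational map has dimension at most $6p\,d^{p-2}$. It is a cone because the map is linear in the $g_i,g_i'$. It depends only on $b$, $d$ and the two lists of parent sets.

Linear combinations of $2^N$ points of $Z$ lie in an algebraic set of dimension at most

$$2^N\cdot6p\,d^{p-2}<d^{p-1}.$$

Such a set cannot contain all real arrays on $Y_{-b}$. Lemma 4, however, expresses every real array on $Y_{-b}$ as a limit of linear combinations of $2^N$ arrays $f_\theta(y,\cdot)$. Hence $f_\theta(y,\cdot)\notin Z$ for some $\theta$.

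As in Theorem 2, a polynomial vanishing on $Z$ shows that $f_\theta(y,\cdot)\notin Z$ for generic $\theta$. This holds simultaneously for the countably many choices of $b$, grid and competing parent sets.

Fix such a $\theta$, and suppose that a competing system has the same snapshot density but $f_b'\ne f_b$. For some $x$, the densities $f_b(\cdot\mid x)$ and $f_b'(\cdot\mid x)$ differ. Both integrate to one, so they are not proportional. The determinant is therefore non-zero at some $(y,y',x)$, and by continuity on an open box. That box contains a rational grid of the required size. On this grid, $f_\theta(y,\cdot)\in Z$, which is a contradiction. ∎
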